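# Can Over-parameterization Create Spurious Local Minima in Gaussian Matrix Sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $d\times d$ matrix $X^\star$ of rank $r$ from $m$ Gaussian measurements, using a factorized model of search rank $k\ge r$. For $k=r$, the least-squares loss has no spurious local minima once $m\gtrsim dr$. We prove that raising the search rank destroys this property at every sample size $dr\lesssim m\lesssim d^2$. At search ranks just below the interpolation threshold, the loss has $e^{\Omega(dk)}$ spurious local minima with high probability, each at least as far from $X^\star$ as the zero matrix. For well-conditioned $X^\star$, we determine the extent of this failure. The minima disappear when $m$ exceeds the dimension of the model by a factor $1+\Theta(1/\log(k/r))$. Below this sample size, the weight decay needed to remove them is $\|X^\star\|_*/k$, up to logarithmic factors. The results hold for symmetric and asymmetric factorizations and tolerate adversarial noise.

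## 1 Introduction

Over-parameterization is a standard remedy for nonconvexity in machine learning. A larger model has more directions along which to leave a bad point, so it is expected to have fewer bad local minima. Low-rank matrix recovery is one of the few settings with a precise theory behind this expectation: the larger the search rank, the worse the conditioning that the landscape can tolerate [Zh21, Zh22].

However, the conditioning in this theory is measured on matrices whose rank grows with the search rank. For a fixed data set, enlarging the model both relaxes the requirement and worsens the quantity that must meet it. McRae and Zhang [MZ26] constructed measurement operators for which the second effect wins. They also observed it numerically for Gaussian measurements and left this phenomenon open. This raises the following question: *with random measurements, is there a sample size, independent of the search rank and below the ambient dimension, that rules out spurious local minima?*

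We show that the answer is no, throughout the range from order $dr$ to order $d^2$ measurements.

### 1.1 Over-parameterized Matrix Sensing

We observe $y=\mathcal A(X^\star)+\xi\in\mathbb R^m$, where $X^\star$ has rank $r\geq1$, $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$, and $\xi$ is noise. The Burer–Monteiro formulation [BM03] with weight decay $\lambda\ge0$ is

$$
\min_{W_1,W_2\in\mathbb R^{d\times k}} f(W_1,W_2):=\frac1{2m}\big\|\mathcal A(W_1W_2^\top)-y\big\|^2+\frac\lambda2\big(\|W_1\|_F^2+\|W_2\|_F^2\big).\tag{BM}
$$

In the *asymmetric* model, the factors are free. In the *symmetric* model, $X^\star\succeq0$ and $W_1=W_2$. Let $\mathcal M_k$ be the set of attainable products $W_1W_2^\top$. Its dimension is

$$
n_k=2dk-k^2\quad\text{(asymmetric)},\qquad n_k=dk-\tfrac12k(k-1)\quad\text{(symmetric)}.
$$

We call $m=n_k$ the *interpolation threshold*. A local minimum is *spurious* if it is not global.

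### 1.2 Summary of Contributions

Write $m=(1+\delta)n_k$. For this summary, suppose that $X^\star$ has bounded condition number.

**Spurious local minima.** If $d^{-1/4}\ll\delta\lesssim1/\log(2k/r)$, then (BM) has exponentially many spurious local minima. For every $dr\lesssim m\lesssim d^2$, a whole interval of search ranks meets this condition.

**The sample threshold.** The order $1/\log(k/r)$ is sharp. Beyond it, every second-order critical point of the noiseless, unregularized problem recovers $X^\star$.

**The weight decay threshold.** The bad minima survive weight decay up to order $\delta^3\|X^\star\|_*/k$. Weight decay of order $\|X^\star\|_*/k$ removes them.

| | $\lambda\lesssim\delta^3\Vert X^\star\Vert_*/k$ | $\lambda\gtrsim\Vert X^\star\Vert_*/k$ |
|---|---|---|
| $d^{-1/4}\ll\delta\lesssim1/\log(k/r)$ | $e^{\Omega(dk)}$ spurious minima, with error $\ge\Vert X^\star\Vert_F$ | error $\lesssim\sqrt r\,\lambda$ |
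| $\delta\gtrsim1/\log(k/r)$ | error $\le\sqrt k\,\lambda$ | error $\lesssim\sqrt r\,\lambda$ |

*Table 1: The noiseless landscape for $r\ll k\ll d$. Upper bounds on the Frobenius error hold at all second-order critical points.*

### 1.3 Proof Idea: Centered Random Factorizations

We look for matrices in $\mathcal M_k$ that almost fit the data and are enclosed by a sphere on which the fit is worse. Each such sphere contains a local minimum. The construction has three steps.

1. A rotation turns the data into one inhomogeneous equation and $m-1$ homogeneous ones. A unit-norm matrix of rank $k$ can have correlation of order $\sqrt{dk}\asymp\sqrt m$ with the first measurement. It can therefore fit that measurement without resembling $X^\star$.
2. We build a distribution on such matrices whose mean solves the homogeneous equations *exactly*. A second-moment argument then finds exponentially many approximate solutions. The exact centering is what allows $m$ to be as large as a constant multiple of $d^2$.
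3. Most of these solutions are surrounded by a barrier at distance of order $\delta\sqrt{r/k}$. At this distance, $\mathcal M_k$ has not curved enough to offer a direction toward $X^\star$.

### 1.4 Related Work

**Effect of over-parameterization.** For $k=r$, the restricted isometry property (RIP) excludes spurious local minima [BNS16, GJZ17], and it holds with $m\gtrsim dr$ Gaussian measurements [CP11]. For $k>r$, the sharp condition is RIP of order $k+r$ with constant below $1/(1+\sqrt{r/k})$ [Zh21, Zh22], which holds when $m\gtrsim dk$. The known counterexamples use operators designed around the bad point. To our knowledge, it had not been proved that over-parameterization creates spurious minima for Gaussian measurements.

**Effect of regularization.** McRae and Zhang [MZ26] extended the RIP theory to $\lambda>0$. Their Gaussian experiment used $50\times51$ matrices, $r=2$, and $m=475$. It found spurious minima at $k=3,4,5$, most often at $k=5$, where the model has dimension $480$. Guarantees beyond RIP appear in [Mc25, Mc26].

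**Convergence guarantees.** Gradient descent from a small initialization succeeds with a sample size independent of $k$ [SS21]. Our results show that the absence of spurious minima cannot explain such guarantees.

**Techniques.** Ma and Fattahi [MF23] merge measurements into one Gaussian matrix and correlate spare columns with it, independently of the other measurements, to obtain descent directions for the $\ell_1$-loss. Step 1 uses this device. Second moments for random polynomial systems on the sphere are computed in [Su23, MS23]. We also use planting [AC08], and the amplification of a second-moment bound by concentration [Fr90].

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. The orthogonal projection onto a subspace $L$ is $\Pi_L$. The projections onto the column and row spaces of $X$ are $P_X$ and $Q_X$, with complements $P_X^\perp$ and $Q_X^\perp$. A factorization is *balanced* if $W_1^\top W_1=W_2^\top W_2$. A *second-order critical point* has zero gradient and positive semidefinite Hessian. A *standard Gaussian map* has independent standard Gaussian rows. The symbols $O,\Omega,\lesssim,\asymp$ hide universal constants.

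## 2 Main Results

### 2.1 Problem Formulation

Let $\mathbb V$ be $\mathbb R^{d\times d}$ in the asymmetric model, and the space of symmetric $d\times d$ matrices in the symmetric model.

**Assumption 1 (Measurement model).** The matrix $X^\star\in\mathcal M_r$ is fixed and has rank $r$. The matrices $A_1,\dots,A_m$ are independent standard Gaussian vectors in $(\mathbb V,\|\cdot\|_F)$.

This covers matrices with i.i.d. $\mathcal N(0,1)$ entries in both models, since the symmetric model sees only their symmetric parts. We write

$$
\bar r=\|X^\star\|_F^2/\|X^\star\|^2\in[1,r]
$$

for the stable rank. If $X^\star$ has bounded condition number, then $\bar r\asymp r$ and $\sqrt{\bar r}\,\|X^\star\|_F\asymp\|X^\star\|_*$.

### 2.2 Landscape Near the Interpolation Threshold

**Theorem 1 (Spurious local minima).** *There are universal constants $c,C>0$ for which the following holds in both models under Assumption 1. Suppose that $r\le k\le cd$ and*

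$$
m=(1+\delta)n_k,\qquad 0<\delta\le\frac{c}{\log(2k/\bar r)}.
$$

*With probability at least $1-Ce^{-c\delta^4d}$, simultaneously for all $\xi$ and $\lambda$ satisfying*

$$
\frac{\|\xi\|}{\sqrt m}\le c\,\delta^2\sqrt{\frac{\bar r}k}\,\|X^\star\|_F,\qquad 0\le\lambda\le c\,\delta^3\frac{\sqrt{\bar r}}k\,\|X^\star\|_F,\tag{1}
$$

*there are at least $e^{cdk}$ distinct matrices $\widehat X\in\mathcal M_k$ with the following properties.*

- *Every balanced factorization of $\widehat X$ is a local minimum of (BM), and $\|\widehat X-X^\star\|_F\ge\|X^\star\|_F$.*
- *These local minima are spurious whenever $\|\xi\|^2\le2m\lambda\sqrt k\,\|X^\star\|_F$, and in particular whenever $\xi=0$.*

Fixing the sample size and varying the search rank answers our question.

**Corollary 1 (No rank-independent sample size).** *There are universal constants $c,C>0$ for which the following holds. Suppose that $Cdr\le m\le cd^2$, and let $\Lambda=\log(m/(d\bar r))$. There are $\Omega(m/(d\Lambda))$ consecutive search ranks $k\asymp m/d$ such that, with probability at least $1-Ce^{-cd/\log^4d}$, the conclusions of Theorem 1 hold at each of them for all*

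$$
\|\xi\|\le\frac{c\sqrt{d\bar r}}{\Lambda^2}\|X^\star\|_F,\qquad 0\le\lambda\le\frac{c\,d\sqrt{\bar r}}{m\Lambda^3}\|X^\star\|_F.
$$

For $\xi=0$ and $\lambda=0$, the same data give a landscape without spurious minima at $k=r$. For $m\gtrsim d^2$, RIP holds at every order and no search rank has spurious minima [Zh21, MZ26]. Hence order $d^2$ measurements are both necessary and sufficient to make every search rank safe.

### 2.3 Sharpness of the Thresholds

**Theorem 2 (Matching upper bounds).** *There is a universal constant $C$ for which the following holds in both models under Assumption 1. Let $Cr\le k\le d$. Each statement below holds with probability at least $1-2e^{-\Omega(m)}$, for all $\xi$, all $\lambda\ge4\|\mathcal A^*(\xi)\|/m$, and all second-order critical points of (BM).*

- *(a) If $m\ge(1+C/\log(k/r))\,n_k$, then $\|W_1W_2^\top-X^\star\|_F\le\sqrt k\,\lambda$.*
- *(b) If $m\ge Cdr$ and $\lambda\ge C\|X^\star\|_*\,d/m$, then $\|W_1W_2^\top-X^\star\|_F\le24\sqrt r\,\lambda$.*

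For well-conditioned $X^\star$, part (a) matches the upper limit on $\delta$ in Theorem 1 up to a constant. Part (b) matches the limit on $\lambda$ in Corollary 1 up to a factor $O(\Lambda^3)$.

As an example, take $\xi\sim\mathcal N(0,\nu^2I)$ and the usual tuning $\lambda\asymp\nu\sqrt{d/m}$, for which the convex matrix LASSO is minimax optimal [CP11]. If $\nu\gtrsim\|X^\star\|_*\sqrt{d/m}$, the factorized problem inherits this guarantee at every $k\ge Cr$. If $\nu\lesssim\Lambda^{-3}\|X^\star\|_*\sqrt{d/m}$, it does not. Thus the failure occurs at low noise levels.

Section 3 collects standard tools. Section 4 reduces Theorem 1 to a geometric statement, which Section 5 proves. Section 6 proves Theorem 2.

## 3 Preliminaries

### 3.1 Gaussian Inequalities

For a set $S$ of unit vectors, let $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, where $g$ is standard Gaussian. A standard Gaussian $\Phi\in\mathbb V$ satisfies $\mathbb E\|\Phi\|\le2\sqrt d$. By Jensen's inequality, so does its image under any fixed orthogonal projection of $\mathbb V$.

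**Lemma 1.** *Let $g$ be a standard Gaussian vector, let $\mathcal G$ be a standard Gaussian map into $\mathbb R^j$, and let $s>0$.*

1. *[Go88] Each of the following holds with probability at least $1-e^{-s^2/2}$:*
$$\inf_{x\in S}\|\mathcal Gx\|\ge\sqrt{j-1}-w(S)-s,\qquad \sup_{x\in S}\|\mathcal Gx\|\le\sqrt j+w(S)+s.$$
2. *[Ma91] For measurable $U$, we have $\mathbb P(g\in U)\,\mathbb P(\operatorname{dist}(g,U)\ge s)\le e^{-s^2/4}$.*
3. *[RV13] $\mathbb P(|g^\top Tg-\operatorname{tr}T|\ge s)\le2\exp\big(-\Omega(\min\{s^2/\|T\|_F^2,\ s/\|T\|\})\big)$.*

A ball of radius $R$ in $\mathbb R^j$ has

$$
\text{volume at most }(2\pi eR^2/j)^{j/2},\qquad\text{Gaussian measure at most }(eR^2/j)^{j/2}.\tag{2}
$$

### 3.2 Geometry of Low-rank Matrices

**Lemma 2.** *For $0<\eta<1$, every subset of $\{X\in\mathbb V:\operatorname{rank}X\le k,\ \|X\|_F\le1\}$ contains an $\eta$-net of size $(O(1)/\eta)^{n_k}$. Moreover, if $m>n_k$, then almost surely no $X\in\mathcal M_k\setminus\{X^\star\}$ satisfies $\mathcal A(X)=\mathcal A(X^\star)$.*

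*Proof.* Rank-$k$ projections have an $\eta$-net in operator norm of size $(O(1)/\eta)^{k(d-k)}$ [Sz82]. Cover the column and row spaces, which coincide in the symmetric model, and then cover the $k\times k$ core. The exponents add up to $n_k$.

For the second claim, fix $R$ and consider the $X\in\mathcal M_k$ with $\|X\|_F\le R$ and $\|X-X^\star\|_F\ge1/R$. If $\|\mathcal A\|\le R$ and this set contains a solution, then some point $X$ of an $\eta$-net of it has $\|\mathcal A(X-X^\star)\|\le R\eta$. By (2), the probability of this is at most $\eta^{m-n_k}$ times a factor independent of $\eta$. Let $\eta\to0$ and then $R\to\infty$. ∎

**Lemma 3.** *Suppose that $\operatorname{rank}X=k$ and $\operatorname{rank}(X+E)\le k$. Then $\|P_X^\perp EQ_X^\perp\|_*\le\|E\|_F^2/\sigma_k(X)$.*

*Proof.* Let $R$ be a rank-$k$ orthogonal projection with $R(X+E)=X+E$. Since $R$ and $P_X$ have equal rank,

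$$
\|P_X^\perp R\|_F=\|(I-R)P_X\|_F\le\frac{\|(I-R)X\|_F}{\sigma_k(X)}\le\frac{\|E\|_F}{\sigma_k(X)}.
$$

The claim follows from $P_X^\perp EQ_X^\perp=(P_X^\perp R)(EQ_X^\perp)$ and $\|UV\|_*\le\|U\|_F\|V\|_F$. ∎

## 4 Spurious Local Minima via Barriers

In Sections 4 and 5, we normalize $\|X^\star\|_F=1$ and write $n=n_k$, so that $dk/2\le n\le m\le4dk$. We choose universal constants $\varepsilon,\theta,c$ in this order, each sufficiently small in terms of the preceding ones. Here $c$ is the constant of Theorem 1. *Hidden constants do not depend on $\varepsilon,\theta,c$.* Define

$$
t=\theta\delta\sqrt{\bar r/k},\qquad b=\tfrac1{12}\varepsilon^2\delta t\sqrt n,\qquad\rho=\theta\delta t.
$$

These will be the radius of a barrier, its height, and the accuracy of an approximate solution.

We may assume $\delta^4d\ge1/c$, since otherwise Theorem 1 is vacuous. Then $d$, $\delta n$ and $\varepsilon b$ are as large as we wish. Moreover,

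$$
b\gtrsim\varepsilon^2\theta\delta^2\sqrt d,\qquad\rho\ge1/d,\qquad\delta\log(2/\rho^2)\le\varepsilon.\tag{3}
$$

The last inequality uses $\delta\le c/\log(2k/\bar r)$.

**Proposition 1.** *With probability at least $1-Ce^{-c\delta^4d}$, there is a set $\mathcal X\subset\mathcal M_k$ of at least $e^{cdk}$ matrices, at pairwise Frobenius distance at least $1/4$, such that every $X\in\mathcal X$ satisfies:*

1. *$X$ has $k$ nonzero singular values, all equal to $(1+O(\varepsilon))/\sqrt k$.*
2. *$\|\mathcal A(\tau X-X^\star)\|\le13\varepsilon\tau b$ for some $\tau\asymp1/\varepsilon$.*
3. *$\|\mathcal A(X'-X)\|\ge b/8$ for all $X'\in\mathcal M_k$ with $\|X'-X\|_F=t$.*

We first derive the main results from this proposition.

### 4.1 Proof of Theorem 1

Let $g(X)=\frac1{2m}\|\mathcal A(X)-y\|^2+\lambda\|X\|_*$. We have $f(W_1,W_2)\ge g(W_1W_2^\top)$, with equality for balanced factors. Hence a balanced factorization of a local minimum of $g$ on $\mathcal M_k$ is a local minimum of $f$.

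Fix $X\in\mathcal X$. Let $\widehat X$ minimize $g$ over the intersection of $\mathcal M_k$ with the closed ball of center $\tau X$ and radius $\tau t$. By (1), $\|\xi\|\le\varepsilon\tau b$. The residual at the center therefore has norm at most $14\varepsilon\tau b\le\tau b/20$. Since $\mathcal M_k$ is a cone, the residual at any point of $\mathcal M_k$ on the bounding sphere has norm at least $\tau b(1/8-14\varepsilon)\ge\tau b/10$.

The nuclear norms of the center and of such a point differ by at most $\sqrt{2k}\,\tau t$. So the value of $g$ on the sphere exceeds $g(\tau X)$ by at least

$$
\frac{3\tau^2b^2}{800m}-\lambda\sqrt{2k}\,\tau t.
$$

This is positive by (1), because $\tau b^2/(mt\sqrt k)\asymp\varepsilon^3\theta\delta^3\sqrt{\bar r}/k$. Thus $\widehat X$ lies in the open ball and is a local minimum of $g$ on $\mathcal M_k$.

The matrix $\widehat X/\|\widehat X\|_F$ is within $O(\varepsilon)$ of $X$, so distinct points of $\mathcal X$ give distinct minima. Since $\tau\ge6$ for small $\varepsilon$, we also have

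$$
\|\widehat X\|_F\ge\tau/2\ge3,\qquad\|\widehat X\|_*\ge\tau\sqrt k/2\ge3\sqrt k.
$$

The first bound gives $\|\widehat X-X^\star\|_F\ge1$.

Finally, suppose that $\|\xi\|^2\le2m\lambda\sqrt k$. If $\lambda>0$, then $g(X^\star)\le\lambda\sqrt k+\lambda\sqrt r<g(\widehat X)$. If $\lambda=0$, then $\xi=0$, and Lemma 2 gives $g(\widehat X)>0=g(X^\star)$. ∎

### 4.2 Proof of Corollary 1

Let $k_0\asymp m/d$ be the smaller real root of $n_{k_0}=m$. For $k_0/2\le k<k_0$, we have $m/n_k-1\asymp(k_0-k)/k_0$. For a small universal constant $c'$, consider the integers $k$ with

$$
\frac{c'}{2\Lambda}\le\frac{k_0-k}{k_0}\le\frac{c'}\Lambda.
$$

Since $\Lambda\le\log(m/d)$ and $m/d$ is large, there are $\Omega(k_0/\Lambda)$ of them. Each satisfies the hypotheses of Theorem 1 with $\delta\asymp1/\Lambda\gtrsim1/\log d$. A union bound over at most $d$ ranks completes the proof. ∎

## 5 Barriers via Centered Random Factorizations

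We describe the construction through four lemmas, deduce Proposition 1, and then prove the lemmas.

**Centering.** Let $H$ be the orthogonal complement of $X^\star$ in $\mathbb V$. The vector $\mathcal A(X^\star)$ is independent of $\mathcal A\Pi_H$. Rotate $\mathbb R^m$ so that this vector becomes $(a,0,\dots,0)$ with $a\ge0$. The rotation does not affect Proposition 1, and it gives

$$
\mathcal A(E)=\big(\langle aX^\star+G,E\rangle,\ \mathcal BE\big).\tag{4}
$$

Here $G$ and the $m-1$ rows of $\mathcal B$ are standard Gaussian in $H$, independent of each other and of $a$.

Put $J=I$ in the symmetric model and $J=0$ in the asymmetric model. Let

$$
Y_0=J+\varepsilon G/\sqrt d,\qquad\bar Y=\Pi_HY_0.
$$

Let $\mathcal R$ be the row space of $\mathcal B$. Define $\beta\in(0,1)$ and a unit vector $Z\in H$ orthogonal to $\bar Y$ by

$$
\Pi_{\mathcal R}\bar Y=\beta\bar Y+\sqrt{\beta(1-\beta)}\,\|\bar Y\|_F\,Z.
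$$

Finally, set

$$
\zeta=\sqrt{\frac{\beta}{1-\beta}}\,\|\bar Y\|_F,\qquad Y=Y_0-\zeta Z,\qquad M=\frac{\sqrt k}dY,\qquad L=\operatorname{span}\{X^\star,Y_0,Z\}.
$$

Both $X^\star$ and $\bar Y-\Pi_{\mathcal R}\bar Y=(1-\beta)(\bar Y-\zeta Z)$ are orthogonal to $\mathcal R$. Therefore

$$
\mathcal BM=0,\qquad M\in L.\tag{5}
$$

The next lemma shows that $\mathcal B$ still behaves like a Gaussian map away from $L$.

**Lemma 4.** *On an enlarged probability space, there is a map $\mathcal C:\mathbb V\to\mathbb R^{m-2}$ that is standard Gaussian conditionally on $(a,G,\beta,Z)$ and has the following property. With $\mathcal C_0=\mathcal C\Pi_{L^\perp}$, the statements below hold with probability $1-O(e^{-\Omega(d)})$.*

1. *$a\asymp\sqrt m$, $\|G\|\lesssim\sqrt d$, $\|Y-J\|\lesssim\varepsilon$, and $\langle G,M\rangle\asymp\varepsilon\sqrt{dk}$. Both $Z$ and $Y_0/\|Y_0\|_F$ have operator norm $O(d^{-1/2})$.*
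2. *For all $E\in\mathbb V$, we have $\frac14\|\mathcal C_0E\|\le\|\mathcal BE\|\le4\|\mathcal C_0E\|+2d\,\|\Pi_LE\|_F$.*

From now on, we condition on a value of $(a,G,\beta,Z)$ that satisfies the first statement. In particular, $\|M\|_F\le\varepsilon$ and $\|M\|\le\varepsilon/\sqrt k$.

**Random factorizations.** Let $q(X,X')$ be the cosine of the angle between $X-M$ and $X'-M$.

**Lemma 5.** *There are a compact semialgebraic set $\mathcal K\subset\mathcal M_k$ and a probability measure $\mu$ on it, not depending on $\mathcal C$, such that every $X\in\mathcal K$ satisfies:*

- *(a) $X$ has $k$ nonzero singular values, all equal to $(1+O(\varepsilon))/\sqrt k$.*
- *(b) $\|P_XX^\star\|_F+\|X^\star Q_X\|_F\lesssim\sqrt{k/d}$.*
- *(c) $\|\Pi_L(X-M)\|_F\lesssim1/d$ and $|\langle G,X-M\rangle|\lesssim1$.*
- *(d) $\mu\{X':|q(X,X')|\ge s\}\le4\exp(-c_0\min\{d^2s^2,dks\})$ for $s>0$. The constant $c_0\in(0,1]$ does not depend on $\varepsilon,\theta,c$.*
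- *(e) $\mu\{X':|q(X,X')|\ge1-u\}\le e^{O(\varepsilon n)}u^{(n-2)/2}$ for $0<u\le1$.*

**Weights.** For $X\in\mathcal K$, define

$$
\omega(X)=(1+\rho^{-2})^{(m-2)/2}\exp\left(-\frac{\|\mathcal C(X-M)\|^2}{2\rho^2\|X-M\|_F^2}\right).
$$

These weights favor approximate solutions and satisfy $\mathbb E\,\omega(X)=1$. Put $q_0=c_0/8$.

**Lemma 6.** *We have*

$$
\mathbb E\Big(\int\omega\,d\mu\Big)^2\le6,\qquad\mathbb E\iint_{|q|\ge q_0}\omega(X)\omega(X')\,d\mu\,d\mu\le e^{-q_0n/10}.
$$

**Traps.** Given $X\in\mathcal K$, let $E^\perp$ denote the component of $E$ orthogonal to $X$, and let

$$
\mathcal D(X)=\{E:\ X+E\in\mathcal M_k,\ \|E\|_F=t,\ \|E^\perp\|_F\ge\varepsilon^2t\}.
$$

We call $X$ a *trap* for $\mathcal C$ if $\|\mathcal C_0X\|\le\varepsilon b$ and $\|\mathcal C_0E\|\ge b$ for all $E\in\mathcal D(X)$. This is a semialgebraic condition, so the events below are measurable.

**Lemma 7.** *For every $X\in\mathcal K$, we have $\mathbb E[\omega(X)\mathbf 1\{X\text{ is not a trap}\}]\le1/400$.*

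### 5.1 Proof of Proposition 1

*Many traps with constant probability.* By Lemma 6 and the Paley–Zygmund inequality, $\int\omega\,d\mu\ge1/2$ with probability at least $1/24$. By Markov's inequality and Lemmas 6 and 7, each of the bounds

$$
\int_{\text{non-traps}}\omega\,d\mu\le\frac14,\qquad\iint_{|q|\ge q_0}\omega(X)\omega(X')\,d\mu\,d\mu\le100e^{-q_0n/10}
$$

fails with probability at most $1/100$. All three bounds hold together with probability at least $1/50$.

On this event, take a maximal $1/4$-separated set of traps, and let $N$ be its size. It partitions the traps into $N$ cells of diameter at most $1/2$. Since $\|X-M\|_F=1+O(\varepsilon)$ on $\mathcal K$, two points in one cell have $q\ge3/4$. The traps have total weight at least $1/4$, so Cauchy–Schwarz gives $1/(16N)\le100e^{-q_0n/10}$. Thus $N\ge e^{cdk}$.

*Amplification.* By Lemma 1(2), with probability at least $1-50e^{-\varepsilon^2b^2/4}$, the map $\mathcal C$ is within Frobenius distance $\varepsilon b$ of a map that has such a separated set $\mathcal X$ of traps. By (3), this probability is of the required form. Every $X\in\mathcal X$ then satisfies

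$$
\|\mathcal C_0X\|\le3\varepsilon b,\qquad\|\mathcal C_0E\|\ge b/2\quad\text{for all }E\in\mathcal D(X).
$$

*Return to $\mathcal A$.* The first claim is Lemma 5(a). By (5), Lemma 4(2) and Lemma 5(c),

$$
\|\mathcal BX\|=\|\mathcal B(X-M)\|\le12\varepsilon b+O(1)\le13\varepsilon b.
$$

By Lemma 5(b) and (c),

$$
\alpha:=\langle aX^\star+G,X\rangle=\langle G,M\rangle+O(k)\asymp\varepsilon\sqrt{dk}.
$$

Set $\tau=a/\alpha\asymp1/\varepsilon$. Then (4) gives $\mathcal A(\tau X-X^\star)=(0,\tau\mathcal BX)$, which proves the second claim.

For the third claim, let $E=X'-X$. If $E\in\mathcal D(X)$, then $\|\mathcal BE\|\ge b/8$ by Lemma 4(2). Otherwise, $E=\kappa X+E^\perp$ with $|\kappa|\ge t/2$, $\|E^\perp\|_F<\varepsilon^2t$ and $\operatorname{rank}E^\perp\le2k$. In this case, the first coordinate of $\mathcal A(E)$ has magnitude at least

$$
\alpha t/2-(a+\sqrt{2k}\,\|G\|)\,\varepsilon^2t\gtrsim\varepsilon t\sqrt{dk},
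$$

and so it exceeds $b$. ∎

### 5.2 Proof of Lemma 4

Let $D=\dim\mathbb V\in[d^2/2,d^2]$. Given $(a,G)$, the subspace $\mathcal R$ is uniformly distributed in $H$. Hence $Z$ is uniform on the unit sphere of $H\cap\bar Y^\perp$, and $\beta$ is distributed as the squared norm of $m-1$ coordinates of a uniform unit vector in $H$. Gaussian concentration gives, with probability $1-O(e^{-\Omega(d)})$,

$$
a\asymp\sqrt m,\quad\|G\|\lesssim\sqrt d,\quad\|G\|_F\asymp d,\quad|\operatorname{tr}G|\le d,\quad\beta\lesssim k/d,\quad\|Z\|\lesssim d^{-1/2}.
$$

It follows that $\|Y_0\|\lesssim\|Y_0\|_F/\sqrt d$ and $\zeta\lesssim\sqrt k$. Therefore $\|Y-J\|\lesssim\varepsilon+\sqrt{k/d}\lesssim\varepsilon$, and

$$
\langle G,Y\rangle=\varepsilon\|G\|_F^2/\sqrt d+O(d\sqrt k)\asymp\varepsilon d^{3/2}.
$$

This proves the first statement.

Let $U\in L$ be the unit vector along $\Pi_{\mathcal R}\bar Y$, and let $\mathcal R'=\mathcal R\cap U^\perp$. The space $\mathcal R'$ is orthogonal to $X^\star$, $\bar Y$ and $U$, and hence to $L$. Its conditional law given $(a,G,\beta,Z)$ is invariant under all orthogonal maps that fix $L$ pointwise. So $\mathcal R'$ is a uniform $(m-2)$-dimensional subspace of $L^\perp$. The row space of $\mathcal C_0$ has the same law, and we couple $\mathcal C$ with $\mathcal B$ so that the two subspaces coincide.

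By Lemma 1(1), applied to the adjoints, all nonzero singular values of $\mathcal B$ and $\mathcal C_0$ lie in $[\sqrt D/2,2\sqrt D]$ with probability $1-O(e^{-\Omega(d^2)})$. The second statement now follows from $\|\Pi_{\mathcal R}E\|_F^2=\|\Pi_{\mathcal R'}E\|_F^2+\langle U,E\rangle^2$. ∎

### 5.3 Proof of Lemma 5

In the symmetric model, let $p=d$ and $\Sigma=Y$. In the asymmetric model, let $p=2d$ and $\Sigma=\begin{pmatrix}I&Y\\Y^\top&I\end{pmatrix}$. In both, $\|\Sigma-I\|\lesssim\varepsilon$. Let $F\in\mathbb R^{p\times k}$ have independent $\mathcal N(0,\Sigma)$ columns. Put $F_1=F_2=F$ in the symmetric model. Otherwise, let $F_1$ and $F_2$ be the upper and lower halves of $F$.

Independently, let $\Gamma$ be standard Gaussian on the space of traceless $k\times k$ matrices, symmetric in the symmetric model, conditioned on $\|\Gamma\|\le4\sqrt k$. The conditioning event has probability at least $1/2$. Denote the dimension of this space by $\ell$. Define

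$$
X'=\frac1{d\sqrt k}\,F_1\Big(I+\frac{\varepsilon}{\sqrt k}\Gamma\Big)F_2^\top\in\mathcal M_k.
$$

Since $\operatorname{tr}\Gamma=0$, we have $\mathbb E[X'\mid\Gamma]=M$.

**Properties (a)–(d).** Fix $T\in\mathbb V$. Given $\Gamma$, the variable $\langle T,X'\rangle$ is a quadratic form in a standard Gaussian vector. Its matrix has Frobenius norm $O(\|T\|_F/d)$ and operator norm $O(\|T\|/(d\sqrt k))$. By Lemma 1(3),

$$
\mathbb P\big(|\langle T,X'-M\rangle|\ge s\big)\le2\exp\left(-\Omega\Big(\min\Big\{\frac{d^2s^2}{\|T\|_F^2},\frac{d\sqrt k\,s}{\|T\|}\Big\}\Big)\right).\tag{6}
$$

Let $\mathcal E$ be the event that:

- all singular values of $F_1$ and $F_2$ are $(1+O(\varepsilon))\sqrt d$;
- $\|F_1^\top X^\star\|_F+\|X^\star F_2\|_F\lesssim\sqrt k$;
- $X'$ satisfies (c).

With suitable constants, $\mathbb P(\mathcal E)\ge1/2$. For the three conditions, use respectively Lemma 1(1), Markov's inequality, and (6) applied to $G$ and to an orthonormal basis of $L$.

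Let $\mu$ be the law of $X'$ given $\mathcal E$, and let $\mathcal K$ be the image of $\mathcal E$. Properties (a)–(c) follow. For $X\in\mathcal K$, we have $\|X-M\|_F=1+O(\varepsilon)$ and $\|X-M\|\lesssim k^{-1/2}$. Hence (6) with $T=X-M$ gives (d).

**Property (e).** If $|q(X,X')|\ge1-u$, then

$$
\|X'-T\|_F\le s:=(1+O(\varepsilon))\sqrt{2u},\qquad T=M+\kappa(X-M),\tag{7}
$$

for some $\kappa$ with $|\kappa|=1+O(\varepsilon)$. After enlarging the $O(\varepsilon)$ term, we may take $\kappa$ in a grid of spacing $\varepsilon\sqrt u$, which has $O(u^{-1/2})$ points. Fix one such $\kappa$. We bound the probability that $\mathcal E$ and (7) both hold.

The top $k$ singular values of $T$ are $(1+O(\varepsilon))/\sqrt k$, and the others are $O(\varepsilon)/\sqrt k$. Let $P$ and $Q$ project onto its top $k$ left and right singular vectors. Choose an even function $h$ with Lipschitz constant $(1+O(\varepsilon))\sqrt k$ that equals one at the top $k$ singular values of $T$ and $X'$, and zero at all the others.

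For symmetric $S,S'$ with eigenpairs $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$,

$$
\|h(S)-h(S')\|_F^2=\sum_{i,j}\big(h(\lambda_i)-h(\lambda_j')\big)^2\langle v_i,v_j'\rangle^2\le\operatorname{Lip}(h)^2\|S-S'\|_F^2.
$$

Applying this to $\begin{pmatrix}0&X'\\X'^\top&0\end{pmatrix}$ and $\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}$ gives

$$
\|P_{X'}-P\|_F^2+\|Q_{X'}-Q\|_F^2\le(1+O(\varepsilon))\,4ku.
$$

Since $\|P_{X'}-P\|_F^2=2\|(I-P)P_{X'}\|_F^2$, and likewise for $Q$, we obtain

$$
\|(I-P)F_1\|_F^2+\|(I-Q)F_2\|_F^2\le(1+O(\varepsilon))\,2dku.
$$

In both models, this says that the projection of $F$ onto a fixed subspace of dimension $j=pk(1-k/d)$ has squared norm at most $(1+O(\varepsilon))pku$. The complementary projection has dimension $pk^2/d$ and squared norm at most $2pk$. On $\mathcal E$, the density of $F$ is at most $e^{O(\varepsilon n)}(2\pi e)^{-pk/2}$. By (2), the admissible values of $F$ have probability at most

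$$
e^{O(\varepsilon n)}\Big(\frac u{1-k/d}\Big)^{j/2}\Big(\frac{2d}k\Big)^{pk^2/(2d)}\le e^{O(\varepsilon n)}u^{j/2},
$$

where we used $k\le cd$.

Given such an $F$, any two values of $\Gamma$ that satisfy (7) are within Frobenius distance $4ks/\varepsilon$. By (2), they have probability at most $2(O(u)/\varepsilon^2)^{\ell/2}\le e^{O(\varepsilon n)}u^{\ell/2}$. Here $\ell\asymp k^2$ unless $k=1$, in which case $\ell=0$ and the bound is trivial.

In both models, $j+\ell=n-1$. Multiplying the two bounds and summing over the grid proves (e). ∎

### 5.4 Proof of Lemma 6

A two-dimensional Gaussian integral for each row of $\mathcal C$ gives

$$
\mathbb E[\omega(X)\omega(X')]=K(q):=\Big(1-\frac{q^2}{(1+\rho^2)^2}\Big)^{-(m-2)/2}.
$$

We fix $X$ and integrate over $X'$.

*Small overlaps.* For $|q|\le q_0$, we have $K(q)\le e^{mq^2}$. For $s\le q_0$, Lemma 5(d) and $m\le4dk$ give $\mu\{|q|\ge s\}\le4e^{-2ms^2}$. Hence

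$$
\int_{|q|\le q_0}K\,d\mu\le1+\int_0^\infty8ms\,e^{-ms^2}\,ds=5.
$$

*Large overlaps.* For $|q|=1-u\ge q_0$, we have

$$
1+\frac{|q|}{1+\rho^2}\ge1+\frac{q_0}2,\qquad1-\frac{|q|}{1+\rho^2}\ge\max\Big\{u,\frac{\rho^2}2\Big\}.
$$

It follows that

$$
K(q)\le(1+q_0/2)^{-(m-2)/2}\,(2/\rho^2)^{(m-n+1)/2}\,u^{-(n-3)/2}.
$$

The first factor is at most $e^{-q_0n/5}$. The second is at most $e^{\varepsilon n}$ by (3). For the third, Lemma 5(e) gives

$$
\int u^{-(n-3)/2}\,d\mu\le1+e^{O(\varepsilon n)}\int_1^\infty z^{-(n-2)/(n-3)}\,dz\le e^{O(\varepsilon n)}.
$$

Large overlaps therefore contribute at most $e^{-q_0n/10}$ when $\varepsilon$ is small. Both claims follow. ∎

### 5.5 Proof of Lemma 7

Let $\mathbb P_X$ be the law of $\mathcal C$ reweighted by $\omega(X)$. We must show that $X$ is a trap with $\mathbb P_X$-probability at least $1-1/400$. Under $\mathbb P_X$, the rows of $\mathcal C$ are independent centered Gaussians. Their covariance is the identity, except that the variance along $X-M$ is $\rho^2/(1+\rho^2)$.

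**The center.** By (5), $\mathcal C_0X=\mathcal C(X-M)-\mathcal C\Pi_L(X-M)$. By Lemma 5(c) and (3), its coordinates have standard deviation $O(\rho+1/d)=O(\rho)$. With probability at least $1-e^{-m/2}$, we thus have $\|\mathcal C_0X\|\lesssim\rho\sqrt m\lesssim\theta\varepsilon^{-2}b$. For small $\theta$, this gives $\|\mathcal C_0X\|\le\varepsilon b$.

**Transversality.** Let $\Pi$ project onto the orthogonal complement of $L+\mathbb RX$. Let $\mathbb T=\{T\in\mathbb V:P_X^\perp TQ_X^\perp=0\}$, a space of dimension $n$ that contains $X$. For $E\in\mathcal D(X)$, put $E_N=P_X^\perp EQ_X^\perp$. Lemma 3 gives

$$
\|E_N\|_*\le2\sqrt k\,t^2.\tag{8}
$$

We claim that

$$
\|\Pi E\|_F\ge\varepsilon^2t/2.\tag{9}
$$

The space $L+\mathbb RX$ is spanned by the unit vectors $X/\|X\|_F$, $X^\star$, $Y_0/\|Y_0\|_F$ and $Z$. The last two are orthogonal. By Lemma 4(1), they have inner product $O(\sqrt{k/d})$ with every unit matrix of rank at most $2k$. By Lemma 5(b), the first two also have inner product $O(\sqrt{k/d})$. The Gram matrix of the four vectors is therefore $I+O(\varepsilon)$.

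The matrix $E^\perp$ is orthogonal to $X$ and has rank at most $2k$. Its projection onto $\mathbb T$ is $E^\perp-E_N$. Using Lemma 5(b), (8) and $\|X^\star\|=\bar r^{-1/2}$, we get

$$
|\langle E^\perp,X^\star\rangle|\lesssim\sqrt{k/d}\,\|E^\perp\|_F+\sqrt{k/\bar r}\;t^2=\sqrt{k/d}\,\|E^\perp\|_F+\theta\delta t\lesssim\varepsilon\|E^\perp\|_F.
$$

So $E^\perp$ has inner product $O(\varepsilon)\|E^\perp\|_F$ with each of the four vectors. Hence $\|\Pi E\|_F=\|\Pi E^\perp\|_F\ge\|E^\perp\|_F/2$, which proves (9).

**Gaussian width.** Let $S=\{\Pi E/\|\Pi E\|_F:E\in\mathcal D(X)\}$. Let $\Pi_1$ project onto $\Pi\mathbb T$, and let $\Pi_2=\Pi-\Pi_1$. Then $\Pi E=\Pi_1\Pi E+\Pi_2E_N$. By (8) and (9), for a standard Gaussian $\Phi\in\mathbb V$,

$$
w(S)\le\mathbb E\|\Pi_1\Phi\|_F+\frac{4\sqrt k\,t}{\varepsilon^2}\,\mathbb E\|\Pi_2\Phi\|\le\sqrt n+\frac{8t\sqrt{dk}}{\varepsilon^2}\le\Big(1+\frac\delta{12}\Big)\sqrt n.
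$$

The last step uses $t\le\theta\delta$.

**The barrier.** Under $\mathbb P_X$, the map $\mathcal C\Pi$ is standard Gaussian on the range of $\Pi$, and it is independent of $\mathcal C_0X$. For every $E$, the difference $\mathcal C_0E-\mathcal C\Pi E$ is a multiple of $\mathcal C_0X$.

Condition on $\mathcal C_0X$, project onto its orthogonal complement in $\mathbb R^{m-2}$, and apply Lemma 1(1) with $s=\delta\sqrt n/12$. Since $\sqrt{m-4}-\sqrt n\ge\delta\sqrt n/3$, we obtain

$$
\|\mathcal C_0E\|\ge\frac{\delta\sqrt n}6\,\|\Pi E\|_F\ge b\qquad\text{for all }E\in\mathcal D(X),
$$

except with probability $e^{-\delta^2n/288}$. The two failure probabilities add up to less than $1/400$. ∎

## 6 Matching Upper Bounds

The proof of Theorem 2 tests the Hessian along the weakest column of the factors, as in [HLB20, Mc25, MZ26].

**Lemma 8.** *Suppose that $2r\le k\le d$, that $\lambda\ge4\|\mathcal A^*(\xi)\|/m$, and that $\|\mathcal A(T)\|\le6\sqrt m\,\|T\|_F$ for all $T\in\mathbb V$ of rank at most two. At a second-order critical point, the error $E=W_1W_2^\top-X^\star$ satisfies*

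$$
\frac{\|\mathcal A(E)\|^2}m+\frac{3\lambda}4\|E\|_*\le3\sqrt r\,\lambda\|E\|_F+\min\Big\{102\sqrt{\frac rk}\,\|E\|_F^2,\ \frac{144}k\|X^\star\|_*\|E\|_*\Big\}.\tag{10}
$$

*Proof of Theorem 2(a).* Let $j=\min\{k+r,d\}$, so that $dj/2\le n_j\le(1+r/k)n_k$. For any prescribed constant $C_1$, taking $C$ large ensures

$$
m-n_j\ge C_1m/\log(k/r).
$$

By Lemma 1(1), with probability at least $1-e^{-m/2}$, we have $\|\mathcal A(T)\|\le6\sqrt m\,\|T\|_F$ for all $T\in\mathbb V$ of rank at most $2j$.

Set $\eta=11(r/k)^{1/4}\le(r/k)^{1/8}$, and take an $\eta$-net of the unit matrices in $\mathbb V$ of rank at most $j$. By Lemma 2 and (2), the probability that some net point $T$ has $\|\mathcal A(T)\|\le7\eta\sqrt m$ is at most

$$
(O(1)/\eta)^{n_j}(12\eta)^m\le e^{O(m)}\eta^{m-n_j}\le e^{-m},
$$

provided that $C_1$ is large. Outside the two exceptional events, $\|\mathcal A(E)\|^2/m\ge\eta^2\|E\|_F^2=121\sqrt{r/k}\,\|E\|_F^2$. Substituting into (10) gives $\|E\|_F\le\sqrt k\,\lambda$. ∎

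*Proof of Theorem 2(b).* Let $\kappa=m/(64d)$. By Lemma 1(1), with the stated probability, the rank-two bound of Lemma 8 holds and

$$
\|\mathcal A(T)\|\ge\tfrac12\sqrt m\,\|T\|_F\quad\text{whenever }\|T\|_*\le\sqrt\kappa\,\|T\|_F.\tag{11}
$$

If $2k\le\kappa$, then (11) applies to $E$ because $\operatorname{rank}E\le2k$. Since $102\sqrt{r/k}\le1/8$, inequality (10) gives $\|E\|_F\le24\sqrt r\,\lambda$.

If $2k>\kappa$, then $144\|X^\star\|_*/k\le\lambda/4$, and (10) gives

$$
\|\mathcal A(E)\|^2/m+\tfrac\lambda2\|E\|_*\le3\sqrt r\,\lambda\|E\|_F.
$$

In particular, $\|E\|_*\le6\sqrt r\,\|E\|_F\le\sqrt\kappa\,\|E\|_F$. So (11) applies and yields $\|E\|_F\le12\sqrt r\,\lambda$. ∎

*Proof of Lemma 8.* Let $X=W_1W_2^\top$, $\sigma=\sigma_k(X)$, $S=\mathcal A^*(\mathcal A(X)-y)/m$, and $N=P_X^\perp X^\star Q_X^\perp$. We first show that

$$
\langle S,E\rangle+\lambda\big(\|X\|_*-\|X^\star\|_*\big)\le72\sigma\|N\|_*.\tag{12}
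$$

The Hessian condition reads

$$
\frac1{2m}\|\mathcal A(\Delta_1W_2^\top+W_1\Delta_2^\top)\|^2+\langle S,\Delta_1\Delta_2^\top\rangle+\frac\lambda2\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big)\ge0.
$$

We may assume that the factors are balanced. This is automatic in the symmetric model, and it follows from the first-order conditions when $\lambda>0$. For the asymmetric model with $\lambda=0$, there are two cases.

- If $\operatorname{rank}X=k$, we rebalance by a change of variables $(W_1,W_2)\mapsto(W_1R,W_2R^{-\top})$, which preserves $f$.
- Otherwise, one factor, say $W_1$, has a unit null vector $z$. Taking $\Delta_1=\gamma uz^\top$ and $\Delta_2=\gamma^{-1}vz^\top$ with $\gamma\to0$ shows $u^\top Sv\ge0$ for all $u,v$. Then $S=0$ and (12) is trivial.

For balanced factors, choose a unit vector $z$ with $\|W_1z\|^2=\|W_2z\|^2=\sigma$. Take $\Delta_1=uz^\top$ and $\Delta_2=vz^\top$ for unit vectors $u,v$, with $u=v$ in the symmetric model. This gives $u^\top Sv\ge-\lambda-72\sigma$.

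In the symmetric model, we thus have $S+\lambda I\succeq-72\sigma I$, and the first-order condition gives $(S+\lambda I)X=0$. The left side of (12) equals $-\langle S+\lambda I,N\rangle$, and $N\succeq0$. This proves (12).

In the asymmetric model, let $U,V$ hold the singular vectors of $X$ with nonzero singular values. The first-order conditions give $S=-\lambda UV^\top+P_X^\perp SQ_X^\perp$. Split the last term into two multiples of itself, of operator norms at most $\lambda$ and $72\sigma$. Then $-\langle S,X^\star\rangle\le\lambda\|X^\star\|_*+72\sigma\|N\|_*$. Together with $\langle S,X\rangle=-\lambda\|X\|_*$, this proves (12).

To pass from (12) to (10), we use four bounds:

$$
\langle S,E\rangle\ge\frac{\|\mathcal A(E)\|^2}m-\frac\lambda4\|E\|_*,\qquad\|X\|_*-\|X^\star\|_*\ge\|E\|_*-3\sqrt r\,\|E\|_F,
$$

$$
\sigma\le\min\Big\{\sqrt{\tfrac2k}\,\|E\|_F,\ \tfrac2k\|E\|_*\Big\},\qquad\|N\|_*\le\min\big\{\sqrt r\,\|E\|_F,\ \|X^\star\|_*\big\}.
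$$

The first uses the assumption on $\lambda$. The second follows by splitting $E$ into $P_{X^\star}^\perp EQ_{X^\star}^\perp$ and a remainder of rank at most $2r$. The third follows from Weyl's inequality $\sigma_k(X)\le\sigma_{k-r}(E)$. The fourth holds because $N=-P_X^\perp EQ_X^\perp$ has rank at most $r$. ∎

## 7 Discussion and Future Directions

For Gaussian measurements, the landscape of (BM) does not improve monotonically with the search rank. A sample that is far more than sufficient at $k=r$ produces exponentially many spurious minima once the dimension of the model approaches the sample size. Avoiding them requires a relative margin of order $1/\log(k/r)$ in the sample size, or weight decay of order $\|X^\star\|_*/k$ up to logarithmic factors.

**Remaining gaps.** We have not determined the constant in the sample threshold, and our bounds on $\lambda$ differ by a factor $\Lambda^3$. Theorem 1 says nothing when $\delta\lesssim d^{-1/4}$. It also treats square matrices only, and the width of the bad window may depend on the aspect ratio.

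**Algorithmic consequences.** Our proof does not estimate the basins of attraction of these minima. The experiments in [MZ26] reach spurious minima from random starting points, whereas small initialization provably approaches the ground truth [SS21]. Determining the initialization scale at which local search begins to be trapped is an open problem.
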